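\documentclass[twocolumn,prl]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\md}{\mathrm d}
\newcommand{\f}{\mathrm f}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\T}{\mathsf T}

\begin{document}

\title{Kicks Save Finite Work in Arbitrarily Short Time for Inertial Systems with Continuous Memory Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With instantaneous friction, delta-function kicks save work relative to a sudden switch in proportion to the protocol duration. I ask how much they save at vanishing duration when the friction has memory. The setting is a classical inertial Langevin equation with a continuous, decaying memory kernel. The system starts in equilibrium and is driven between confining potentials, without feedback, by forces of unrestricted strength and shape. I prove that the optimal saved work stays bounded away from zero as the duration vanishes. For kernels with rational Laplace transform I find the limiting work exactly. It is that of an adiabatic process in which the bath is reduced to a spring and a heat capacity of $k_{\rm B}/2$ per coordinate for each time derivative of the noise. For real-analytic kernels, the infimum of the work is the free-energy difference at every duration, however short.
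\end{abstract}

\maketitle

A basic problem of stochastic thermodynamics is to change a potential in a given time with the least work. For overdamped systems the best protocols contain jumps~\cite{Schmiedl}, and any finite duration forces some dissipation~\cite{Aurell}. Rapid protocols are ranked by the work they save relative to a sudden switch~\cite{STEP}. Inertia adds delta-function kicks to the jumps~\cite{Gomez}. Using a short-time expansion, Blaber~\cite{Blaber} recently found that in a general potential a pair of kicks saves
\begin{align}\label{eq:linear}
\langle W_{\rm saved}\rangle\approx\frac{\Delta t}{4m\xi}\langle|\Delta F|^2\rangle_0
\end{align}
for duration $\Delta t$, mass $m$, damping rate $\xi$, and change in force $\Delta F$. He also argued that the mechanism carries over to friction with memory.

Optimal control with memory has been studied for dragged harmonic traps~\cite{Loos,Luo,Tokieda}, where numerical optimization produces trains of alternating impulses, and numerically for two-level systems~\cite{Tokieda}. For general potentials there are trade-off relations between currents and entropy production, whose prefactors in the inertial case depend on the evolving state~\cite{Funo}. Heat exchange can also be accelerated by modulating the coupling to the bath~\cite{Villazon,Pancotti}. None of these results gives the least work for general potentials at fixed coupling, even at zeroth order in the duration. Once kicks are allowed, what does a protocol of vanishing duration cost?

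In this letter, I answer this question for classical inertial systems with a continuous, decaying memory kernel and full control of the potential. For every such kernel the cost is strictly below that of the sudden switch, so no law of the form~\eqref{eq:linear} can hold. I determine the cost exactly for two classes: kernels with rational Laplace transform, where it depends on how many derivatives the noise has, and real-analytic kernels, where it is the reversible work.

\textit{Generalized Langevin dynamics}---Consider a position $x\in\mathbb R^d$ and momentum $p=m\dot x$ obeying
\begin{align}\label{eq:GLE}
\dot p=-\nabla V(x,t)-\int_0^t\md s\,\Gamma(t-s)\dot x(s)+\eta(t)\ .
\end{align}
The noise is centred and Gaussian, with $\langle\eta_i(t)\eta_j(s)\rangle=\beta^{-1}\Gamma(t-s)\delta_{ij}$ and $\beta=(k_{\rm B}T)^{-1}$. Throughout, $\Gamma$ is continuous, not identically zero, and tends to zero at infinity. In particular it has no delta-function part.

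The initial and final potentials $V_\nu$, $\nu\in\{0,\f\}$, are continuous and confining:
\begin{align}\label{eq:growth}
|x|/C-C\le V_\nu(x)\le C(1+|x|^q)
\end{align}
for some $C>0$ and $q\ge2$. This includes the quartic double well of Ref.~\cite{Blaber}. Their Boltzmann densities are $\pi_\nu=e^{\beta(\cF_\nu-V_\nu)}$, and $\Delta\cF=\cF_\f-\cF_0$. Initially $(x,p)$ is in equilibrium in $V_0$ and independent of $\eta$. Averages in this state are written $\langle\cdots\rangle_0$.

A protocol is a potential $V(x,t)$, fixed in advance, which begins with a jump from $V_0$ and ends with a jump to $V_\f$. Its force is piecewise continuous in $t$ and Lipschitz in $x$ uniformly in $t$. The Lipschitz constant is unrestricted, so kicks are limits of protocols. The work is given by the first law,
\begin{align}
W&=\Delta\left(\frac{p^2}{2m}+V\right)+Q\ ,\\
Q&=\int\md t\,\dot x(t)\cdot\left[\int_0^t\md s\,\Gamma(t-s)\dot x(s)-\eta(t)\right] .
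\end{align}
We write $W_{\min}(\Delta t)$ for the infimum of $\langle W\rangle$ over protocols of duration at most $\Delta t$. The sudden switch costs $W_{\rm sud}=\langle V_\f-V_0\rangle_0$.

Kinematics already shows why memory matters. Two opposite kicks of size $ma_0/\Delta t$ move a particle a distance $a_0$. Instantaneous friction charges $m\xi a_0^2/\Delta t$ for this, whereas a continuous kernel charges only $\Gamma(0)a_0^2/2$ as $\Delta t\to0$. More kicks can do better. Suppose that $\Gamma\in C^{2n}(\mathbb R)$, or equivalently that $\eta$ has $n$ mean-square derivatives. A prescribed velocity $\sum_{j\le n}(-1)^ja_j\delta^{(j)}(t)$ then has the finite mean cost $\frac\beta2\langle[\sum_ja_j\eta_1^{(j)}]^2\rangle$. Minimizing over $a_1,\dots,a_n$ leaves $K_na_0^2/2$, where
\begin{align}\label{eq:K}
K_n=\beta\,{\rm Var}\big[\eta_1\,\big|\,\dot\eta_1,\dots,\eta_1^{(n)}\big]>0
\end{align}
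is an equal-time conditional variance. For example, $K_0=K_1=\Gamma(0)$ and $K_2=\Gamma(0)-\Gamma''(0)^2/\Gamma''''(0)$.

\textit{Work at vanishing duration}---The optimum is expressed through the effective Hamiltonians
\begin{align}\label{eq:H}
H_\nu=\frac{p^2}{2m}+V_\nu(x)+\frac{K_n}{2}|x-Y|^2+\frac{|u|^2}{2}\ .
\end{align}
The particle is tied by a spring to a frozen anchor $Y\in\mathbb R^d$, and $u\in\mathbb R^{nd}$ is a finite reservoir. At fixed $Y$, let $E_\nu(\Omega,Y)$ be the energy $E$ at which the set $\{(x,p,u):H_\nu\le E\}$ has volume $\Omega$. Define
\begin{align}\label{eq:Wn}
W^{(n)}=\frac{\int\md Y\int_0^\infty\md\Omega\,(E_\f-E_0)\,e^{-\beta E_0}}{\int\md Y\int_0^\infty\md\Omega\,e^{-\beta E_0}}\ .
\end{align}
This is the adiabatic work of the effective system, in which each energy shell is carried to the shell enclosing the same volume. It is Gardner's restacking of phase space~\cite{Gardner} in the presence of an invariant~\cite{Helander}, and it does not depend on $m$.

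\emph{Theorem.} Under the assumptions above:

(i) If $\Gamma\in C^{2n}(\mathbb R)$ with $n\ge0$, then $W_{\min}(\Delta t)\le W^{(n)}$ for every $\Delta t>0$. Unless $V_\f-V_0$ is constant,
\begin{align}\label{eq:strict}
\Delta\cF<W^{(n)}<W_{\rm sud}\ .
\end{align}

(ii) If $\Gamma$ has a rational Laplace transform, then there is a largest $n$ with $\Gamma\in C^{2n}(\mathbb R)$, and for this $n$
\begin{align}
\lim_{\Delta t\to0}W_{\min}(\Delta t)=W^{(n)}\ .
\end{align}

(iii) If $\Gamma$ is real analytic on $\mathbb R$, then
\begin{align}
W_{\min}(\Delta t)=\Delta\cF\quad\text{for every }\Delta t>0\ .
\end{align}

Part (i) with $n=0$ applies to every kernel considered here. Part (ii) covers finite sums of damped exponentials and oscillations, the kernels used in Markovian embeddings. Part (iii) covers Ohmic baths with a Gaussian, exponential, or sharp frequency cutoff.

The proof, given in full in the Supplemental Material, has three main steps. First, harmonic kicks squeeze the particle, which rescales its coupling to the bath as in Hamiltonian amplification~\cite{Arenz}. Alternating the sign of the squeezing takes finite differences of the noise. The particle thereby couples to $\eta,\dot\eta,\dots,\eta^{(n)}$, which span the first links of Mori's chain~\cite{Mori}.

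Second, we must handle the last link. It can in general be coupled to only weakly, because the back action involves $\eta^{(n+1)}$, which need not exist. We let it shift the momentum by a tiny amount and amplify that shift with kicks of equally tiny wavelength. The unknown fine digits of the momentum cancel when the sequence is undone, a device borrowed from computing with a full memory~\cite{Buhrman}. These operations generate every permutation of phase-space cells at fixed $Y$, and sorting the cells gives (i). For isolated systems, approximation of such rearrangements by Hamiltonian flows is known~\cite{Katok,Updike,Kazandjian}. Here the rearrangement also acts on bath variables that the controller neither drives nor observes.

Third, for a rational kernel nothing more is possible. Bounded work limits the motion of the anchor and of the remaining bath variables to $O(\sqrt{\Delta t})$, and phase volume contracts only by $O(\Delta t)$, however strong the forces. This gives (ii). For an analytic kernel, (i) holds for all $n$. As $n\to\infty$ the spring goes slack and the reservoir becomes infinite, so the adiabatic process becomes isothermal. This gives (iii).

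\textit{Quadratic traps}---Take $d=1$ and $V_\nu=k_\nu(x-\lambda_\nu)^2/2$, and set $\tilde k_\nu=k_\nu K_n/(k_\nu+K_n)$. Then $H_\nu$ equals $\tilde k_\nu(Y-\lambda_\nu)^2/2$ plus a shifted quadratic form in $n+2$ variables, with determinant proportional to $k_\nu+K_n$. Equation~\eqref{eq:Wn} becomes
\begin{align}\label{eq:harm}
W^{(n)}={}&\frac{\tilde k_\f}{2}\Delta\lambda^2+\frac1{2\beta}\left(\frac{\tilde k_\f}{\tilde k_0}-1\right)\nonumber\\
&+\frac{n+2}{2\beta}\left[\left(\frac{k_\f+K_n}{k_0+K_n}\right)^{\frac1{n+2}}-1\right] .
\end{align}

For dragging at fixed stiffness $k$, the saved work is $k^2\Delta\lambda^2/[2(k+K_n)]$. With exponential memory $\Gamma=(m\xi/\tau)e^{-|t|/\tau}$ and $\tau\ll m\xi/k$, this reduces to Eq.~\eqref{eq:linear} with $\Delta t$ replaced by $2\tau$. The memory time plays the role of the duration.

A change of stiffness also uses the heat capacity. For $k_\f=10k_0$, $\Delta\lambda=0$, and $\Gamma(0)=k_0$, the sudden switch costs $4.5\,k_{\rm B}T$. With $s=|t|/\tau$ and any $\tau$, the theorem gives:
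\begin{center}
\begin{tabular}{lcc}
\hline
$\Gamma(t)/\Gamma(0)$ & $\ n\ $ & $\beta W_{\min}(0^+)$\\
\hline
$e^{-s}$ & $0$ & $1.75$\\
$(1+s)e^{-s}$ & $1$ & $1.56$\\
$(1+s+s^2/3)e^{-s}$ & $2$ & $1.47$\\
$e^{-s^2}$ & $\infty$ & $1.15=\beta\Delta\cF$\\
\hline
\end{tabular}
\end{center}

\textit{Discussion}---For an inertial system with a continuous, decaying memory kernel, the sudden switch is not the limit of optimal rapid driving. For rational kernels the true limit depends on the bath through just two numbers, the stiffness $K_n$ and the integer $n$. For analytic kernels no positive lower bound on the dissipated work can be written in terms of the duration, the endpoints, the mass, and the bath alone. A speed limit for such a bath must also restrict the control.

The minimum work is therefore discontinuous in the kernel. Convolving an exponential kernel with an arbitrarily narrow Gaussian lowers $W_{\min}(0^+)$ from $W^{(0)}$ to $\Delta\cF$. Approximating a kernel by a Markovian embedding is safe for a fixed protocol, but it need not commute with optimization over protocols.

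These statements concern an infimum. The protocols constructed here use diverging forces and ever finer spatial structure, and I have not estimated how fast the limit is approached as a bound on the force is relaxed. For kernels outside (ii) and (iii), I have not shown that the bound (i) is sharp. The proofs also do not cover active or quantum noise. The quantum case is of particular interest, since $\hbar$ limits the fine structure on which the second step relies.

\onecolumngrid
\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{secnumdepth}{1}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We set $\beta=1$. The letter $C$ denotes constants that may change from line to line.

\section{Instantaneous operations on the particle}\label{sec:ops}

\textit{States}---Let $\cH$ be the real separable Hilbert space generated by vectors $c_t$ with inner products $(c_t,c_s)=\Gamma(t-s)$. The curve $c_t$ is uniformly continuous, and it is $C^n$ if $\Gamma\in C^{2n}$. Write $\eta_i(t)=-\zeta_i(c_t)$, where the $\zeta_i$ are independent centred Gaussian fields, linear on $\cH$, with $\langle\zeta_i(f)\zeta_i(g)\rangle=(f,g)$. Define
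\begin{align}
b_i(t)=\int_0^tc_s\,\md x_i(s)\in\cH\ ,\qquad z_i(f)=\zeta_i(f)+(f,b_i)\ .
\end{align}
Equation~\eqref{eq:GLE} becomes
\begin{align}\label{eq:ode}
\dot x=p/m\ ,\qquad\dot p=-\nabla V-z(c_t)\ ,\qquad\dot b_i=\dot x_ic_t\ ,\qquad\dot Q=\dot x\cdot z(c_t)\ .
\end{align}
A \emph{state} is a time $t$ together with random variables $(x,p,b)\in L^q$ and $Q\in L^1$, with $q$ as in Eq.~\eqref{eq:growth}. Limits and error terms refer to these norms. For deterministic $f$ we have $\|z_i(f)\|_q\le C(1+\|b\|_q)\|f\|$. Any protocol can be started from any state. By Gronwall's inequality, the end state of a fixed protocol is continuous in the starting state, including its time, and in the curve $c$ under locally uniform convergence.

Call a state \emph{reachable} from another if it is a limit of end states of protocols started there. Limits of reachable states are reachable. Reachability is also transitive: fix the second protocol first, and then use its continuity to choose the first. By Eq.~\eqref{eq:growth}, the mean work is continuous in the end state. Hence, if a state with $t=0$ is reachable from equilibrium, its mean work is an upper bound on $W_{\min}(\Delta t)$ for every $\Delta t>0$.

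For random $s\in L^q$ and deterministic $g\in\cH$, the \emph{push} $[s,g]$ on component $i$ is
\begin{align}
b_i\to b_i+sg\ ,\qquad Q\to Q+sz_i(g)+\tfrac12s^2\|g\|^2\ .
\end{align}
A finite sequence of pushes changes $Q$ by $\sum_ks_kz_i(g_k)+\frac12\|\sum_ks_kg_k\|^2$, with $z_i$ evaluated at the start. Pushes therefore combine bilinearly and depend continuously on $s_k$ and $g_k$. A \emph{particle operation} at time $t$ is a map of $(x,p)$, accompanied by the pushes $[\Delta x_i,c_t]$, that leaves $t$ unchanged. The operations below are reachable from every state.

\textit{Kicks}---Let $F$ be a Lipschitz gradient field and apply the force $F/\epsilon$ for a time $\epsilon$. Rescaling time in Eq.~\eqref{eq:ode} and letting $\epsilon\to0$ gives $p\to p+F(x)$.

\textit{Free flight}---Switch off the force for a time $\epsilon$. If $\epsilon\|p\|_q+\|b\|_q$ is bounded, then $z(c_t)$ stays bounded in $L^q$ during the flight, and
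\begin{align}\label{eq:flight}
x\to x+\epsilon p/m+O(\epsilon^2)\ ,\qquad p\to p+O(\epsilon)\ .
\end{align}
By continuity of $c$, the change of $(b,Q)$ is that of the pushes $[\epsilon p_i/m,c_t]$, up to an error $o(\epsilon)(1+\|p\|_q)$.

\textit{Scalings}---For $\alpha\ne0$, kick $p_i$ by $m(\alpha-1)x_i/\epsilon$ and fly for a time $\epsilon$. The new position is $x_i'=\alpha x_i+\epsilon p_i/m+O(\epsilon^2)$. A second kick by $-m(\alpha-1)x_i'/(\alpha\epsilon)$ leaves the momentum $p_i/\alpha+O(\epsilon)$. The limit is the particle operation $(x_i,p_i)\to(\alpha x_i,p_i/\alpha)$.

\textit{Position shears}---Scale by $\alpha=\sqrt{\epsilon/m}$, fly for a time $\epsilon$, and scale by $1/\alpha$. By Eq.~\eqref{eq:flight}, the limit is the particle operation $x_i\to x_i+p_i$. Placing it between two kicks $p_i\to p_i-x_i$ gives the quarter turn $(x_i,p_i)\to(p_i,-x_i)$, whose cube is its inverse. Conjugating a kick by the quarter turn gives $x_i\to x_i+\phi(p_i)$ for any Lipschitz $\phi$.

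\textit{Holds}---Alternate flights of duration $\epsilon$ with the shear $x\to x-\epsilon p/m$. In each step the two pushes cancel up to $o(\epsilon)$. Thus $x$, $b$, and $Q$ change by $o(\epsilon)$, while $p$ changes by $-\epsilon z(c_t)+o(\epsilon)$, uniformly on bounded sets of states. Summing over a fixed time interval and letting $\epsilon\to0$ gives a \emph{hold}, in which $x$, $b$, and $Q$ are constant and $\dot p=-z(c_t)$.

\section{Reading and writing the bath}\label{sec:read}

Assume $\Gamma\in C^{2n}$, and write $c^{(j)}$ for the derivatives of $c_t$ at $t=0$. The variables
\begin{align}
y_i(f)=z_i(f)-(f,c_0)x_i
\end{align}
are unchanged by particle operations at time $0$. We show that the following operations are reachable from every state at time $0$, for every real $r$, with nothing else changed:
\begin{align}
\text{read:}&\quad p_i\to p_i+\ell\ ,\qquad\ell=ry_i(c^{(j)})\ \ (0\le j\le n)\quad\text{or}\quad\ell=rx_{i'}\ \ (i'\ne i)\ ,\label{eq:read}\\
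\text{write:}&\quad\text{the push }[rx_i,c^{(j)}]\text{ on component }i\ \ (1\le j\le n)\ .\label{eq:write}
\end{align}

\textit{Finite differences}---Start at time $t$ with position $x_i$, and fix $s\neq0$. For $k=0,\dots,j$, scale the position to $\alpha_kx_i$ and hold for a time $\epsilon$, where
\begin{align}
\alpha_k=s\,\epsilon^{-j-1}(-1)^{j-k}\binom jk\ .
\end{align}
Then scale back to $x_i$. Let $D_\epsilon$ be the forward difference in $t$ with step $\epsilon$. The pushes add up to $[x_i,g]$, with
\begin{align}
g=c_{t+(j+1)\epsilon}-c_t-s\,\epsilon^{-j-1}D_\epsilon^{j+1}c_t\ .
\end{align}
The product of the current scale factor and the current momentum is unchanged by scalings. During the $k$th hold it changes at the rate $-\alpha_kz_i(c_{t'})$, and $z_i(c_{t'})$ differs from its value in the starting state by a deterministic multiple of $x_i$. After a final linear kick, the net change is therefore
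\begin{align}
p_i\to p_i-y_i(f)\ ,\qquad f=s\,\epsilon^{-j-1}D_\epsilon^j\int_t^{t+\epsilon}c_{t'}\,\md t'\ ,
\end{align}
with $y_i$ evaluated at the start. The other momenta change by $O(\epsilon)$.

We use two limits. For $j<n$, $t=0$, and fixed $s$, letting $\epsilon\to0$ gives
\begin{align}\label{eq:strong}
p_i\to p_i-sy_i(c^{(j)})\quad\text{together with the push}\quad[-sx_i,c^{(j+1)}]\ .
\end{align}
For $j\le n$, $t=O(\epsilon)$, and $s=\mp r\epsilon$, we have $f/\epsilon\to\mp rc^{(j)}$. Also $g\to0$, because $\epsilon^{-j}D_\epsilon^{j+1}c_t$ is the difference of two terms that both tend to $c^{(j)}$. This is a \emph{weak read},
\begin{align}\label{eq:weak}
p_i\to p_i\pm\epsilon\,[\ell+o(1)]\ ,
\end{align}
in which $x$ is unchanged and everything else changes by $o(1)$, uniformly on bounded sets of states. For $\ell=rx_{i'}$, the kick with $F=\pm\epsilon r\nabla(x_ix_{i'})$ is a weak read.

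\textit{Amplification}---Fix $a\ne0$ and a number $s_*$ that is not an atom of the distribution of $x_i+\ell$. We first reach
\begin{align}\label{eq:step}
p_i\to p_i+a\,\mathbf 1\{x_i+\ell>s_*\}\ .
\end{align}
Let $R>2$. Choose a smooth $R$-periodic function $\phi$ with $|\phi|\le R$ and slope $1$ on $[0,R-1]$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[R^{-q-2},\infty)$. Take $\epsilon\to0$ along values for which $a/\epsilon$ is an integer multiple of $R$. Offsets $\theta_0\in[0,R]$ and $s_0\in[s_*,s_*+1/R]$ will be chosen below, and we call $p_i/\epsilon+\theta_0$ the phase.

Let $G_\pm$ be the following sequence: subtract $\phi$ of the current phase from $x_i$, apply the weak read with sign $\pm$, and add $\phi$ of the new phase to $x_i$. Apply
\begin{align}
G_+\ ,\qquad\text{then the kick }p_i\to p_i+a\chi(x_i-s_0)\ ,\qquad\text{then }G_-\ .
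\end{align}
At fixed $R$, all intermediate states are bounded uniformly in $\epsilon$ and in the offsets. The elapsed time is $O(\epsilon)$, so $\ell$ changes only by $o(1)$. The two weak reads therefore shift the phase by $\ell_1$ and $-\ell_2$, where $\ell_1,\ell_2\to\ell$ in $L^q$. The first shear acts at time $0$, so $\ell_1$ does not depend on the offsets.

Let $x_i$ and $\theta$ be the initial position and phase. At the middle kick the position is
\begin{align}
\tilde x=x_i+\phi(\theta+\ell_1)-\phi(\theta)\ .
\end{align}
Averaged over $\theta_0$, the probability of the event $B_1=\{\tilde x\ne x_i+\ell_1\}$ is at most $(1+\langle|\ell_1|\rangle)/R$. Choose $\theta_0$ so that this bound holds. Averaged over $s_0$, the probability of $B_2=\{0<\tilde x-s_0<R^{-q-2}\}$ is at most $R^{-q-1}$. Choose $s_0$ so that this bound holds too.

Outside $B_2$, the middle kick shifts the phase by a multiple of $R$, and the final position is
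\begin{align}
x_i'=x_i+\phi(\theta+\ell_1-\ell_2)-\phi(\theta)\ .
\end{align}
On $B_2$ we have $|x_i'-x_i|\le4R$. Since $\phi$ is Lipschitz,
\begin{align}
\limsup_{\epsilon\to0}\|x_i'-x_i\|_q^q\le(4R)^qR^{-q-1}=4^q/R\ .
\end{align}
The pushes add up to $[x_i'-x_i,c_0]$, with error $o(1)$. The momentum changes by $a\chi(\tilde x-s_0)+o(1)$. The bounded variable $\chi(\tilde x-s_0)$ equals the indicator in Eq.~\eqref{eq:step} unless $B_1$ occurs or $|x_i+\ell-s_*|\le2/R+|\ell_1-\ell|$. Letting $\epsilon\to0$ and then $R\to\infty$ shows that Eq.~\eqref{eq:step} is reachable.

The maps~\eqref{eq:step} leave $x_i+\ell$ unchanged. Composing them with a constant kick adds to $p_i$ any step function of $x_i+\ell$ whose jumps avoid the atoms. Such functions approximate $x_i+\ell$ in $L^q$, and a final kick by $-x_i$ gives Eq.~\eqref{eq:read}. Applying a read before Eq.~\eqref{eq:strong} cancels its momentum change and gives Eq.~\eqref{eq:write}.

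\section{Sorting phase space: proof of part (i)}\label{sec:sort}

\textit{Coordinates}---The vectors $c_0,c^{(1)},\dots,c^{(n)}$ are linearly independent. Otherwise the spectral measure of $\Gamma$ would be supported on the zeros of a polynomial, and $\Gamma$ would not decay. Let $\cG$ be their span, and let $\cG'$ be the span of $c^{(1)},\dots,c^{(n)}$, with orthonormal basis $e_1,\dots,e_n$. Let $h$ be the component of $c_0$ orthogonal to $\cG'$, so that $\|h\|^2=(h,c_0)=K_n>0$. Define
\begin{align}\label{eq:coords}
Y_i=x_i-\frac{z_i(h)}{K_n}=-\frac{y_i(h)}{K_n}\ ,\qquad u_{ij}=z_i(e_j)\ ,\qquad v_{ij}=y_i(e_j)=u_{ij}-(e_j,c_0)x_i\ .
\end{align}
We use $\sigma=(x,p,v)\in\mathbb R^N$, with $N=(n+2)d$. The change from $u$ to $v$ preserves volume, and initially $(\sigma,Y)$ has density proportional to $e^{-H_0}$.

Particle operations at time $0$, reads, and writes all preserve $Y$ and push only along $\cG$. Such pushes change $Q$ by the change of $K_n|x-Y|^2/2+|u|^2/2$. Call a map $\sigma\to T(\sigma,Y)$ \emph{attainable} if, from every state at time $0$, it is an $L^q$ limit of compositions of these operations. The resulting state is then reachable, and compositions of attainable maps are attainable. Hence
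\begin{align}\label{eq:cost}
W_{\min}(\Delta t)\le\langle H_\f(T(\sigma,Y),Y)-H_0(\sigma,Y)\rangle_0
\end{align}
for every attainable $T$ and every $\Delta t>0$.

\textit{Linear maps}---Write $a\leftarrow a'$ if adding any multiple of coordinate $a'$ to coordinate $a$ is attainable. Sections~\ref{sec:ops} and~\ref{sec:read} give, for all indices,
\begin{align}
x_i\leftarrow p_i\ ,\qquad p_i\leftarrow x_{i'}\ ,\qquad p_i\leftarrow v_{ij}\ ,\qquad p_i\leftarrow Y_i\ ,\qquad v_{ij}\leftarrow x_i\ .
\end{align}
For three distinct coordinates, the group commutator of $a\leftarrow a'$ and $a'\leftarrow a''$ gives $a\leftarrow a''$. Following the arrows, any coordinate of $(\sigma,Y)$ can be added to any other coordinate of $\sigma$. Elementary matrices generate $SL_N(\mathbb R)$, so every map $\sigma\to M\sigma+M'Y$ with $\det M=1$ is attainable.

\textit{Nonlinear shears}---Fix a coordinate $\sigma_a$. Let $\ell$ be a linear form in $Y$ and the other coordinates of $\sigma$, not depending on $Y$ alone. Choose a linear map as above whose new $x_1$ is $\ell$, whose new $p_1$ is a multiple of $\sigma_a$, and whose other new coordinates do not involve $\sigma_a$. Conjugating a kick on $p_1$ by this map gives $\sigma_a\to\sigma_a+r\cos(\ell+\theta)$ for any $r$ and $\theta$. Forms depending on $Y$ alone follow by taking limits. These shears add under composition, and trigonometric polynomials are dense in $L^q$ of any finite Borel measure. So $\sigma_a\to\sigma_a+\psi$ is attainable for every bounded Borel function $\psi$ of $Y$ and the other coordinates.

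\textit{Permutations}---Tile $\mathbb R^N$ with dyadic cubes of one size. Shifting a single infinite row by one cube is a shear of the kind just obtained. If two rows meet in one cube, the commutator of their shifts is a three-cycle of that cube and one neighbour in each row. The supports of these three-cycles connect any large box of cubes, so they generate its alternating group. Every permutation of finitely many cubes becomes even when the cubes are subdivided, since it then consists of $2^N$ copies of itself. All such permutations are therefore attainable. Since $\psi$ may depend on $Y$, a permutation can be applied only when $Y$ lies in a chosen Borel set.

\textit{Sorting}---Fix $Y$ and a box $B=[-k,k]^N$ with integer $k$. Permute its cubes so that those with smaller central value of $H_0$ go to those with smaller central value of $H_\f$. As the mesh tends to zero, uniform continuity gives
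\begin{align}
\int_B\md\sigma\,H_\f(T\sigma,Y)\,e^{-H_0(\sigma,Y)}\to\int_0^{|B|}\md\Omega\,E_\f^B\,e^{-E_0^B}\ ,
\end{align}
where $E_\nu^B$ is defined like $E_\nu$ with volumes measured inside $B$. Sublevel sets of $H_\nu$ are bounded, so for each $\Omega$ we have $E_\nu^B=E_\nu$ once $k$ is large. Equation~\eqref{eq:growth} gives $E_0^B\ge\Omega^{1/N}/C-C$ and $|E_\f^B|\le C(1+\Omega^{q/N})$, with $C$ independent of $k$. The integral outside $B$ tends to zero. By dominated convergence, the infimum of $\int\md\sigma\,H_\f(T\sigma,Y)e^{-H_0}$ over dyadic permutations is at most $\int\md\Omega\,E_\f e^{-E_0}$.

Now enumerate the dyadic permutations, starting with the identity, and for each $Y$ apply the best of the first $k$. This map is attainable. Monotone convergence in Eq.~\eqref{eq:cost} as $k\to\infty$ gives $W_{\min}(\Delta t)\le W^{(n)}$.

\textit{Strict inequalities}---By the bathtub principle~\cite{Lieb}, the integral of $H_\f$ over any set of volume $\Omega$ is at least $\int_0^\Omega\md\Omega'\,E_\f$. Applying this to the images of the superlevel sets of $e^{-H_0}$ gives, for every volume-preserving bijection $T$ and every $Y$,
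\begin{align}\label{eq:bathtub}
\int\md\sigma\,H_\f(T\sigma,Y)\,e^{-H_0(\sigma,Y)}\ge\int_0^\infty\md\Omega\,E_\f\,e^{-E_0}\ .
\end{align}
Suppose $V_\f-V_0$ is larger at $x$ than at $x'$. For each $Y$, adjust the momenta to get points $\sigma,\sigma'$ above $x,x'$ with $H_0(\sigma)$ slightly less than $H_0(\sigma')$. Then $H_\f(\sigma)>H_\f(\sigma')$, and exchanging small cubes around the two points strictly improves on the identity. Equation~\eqref{eq:bathtub} gives $W^{(n)}<W_{\rm sud}$.

Finally, $W^{(n)}-\Delta\cF$ is the relative entropy between the probability densities proportional to $e^{-E_0}$ and $e^{-E_\f}$ in the variables $(\Omega,Y)$. Their $Y$ marginals are $\pi_0$ and $\pi_\f$ convolved with the same Gaussian. These differ if $\pi_0\ne\pi_\f$, which completes the proof of Eq.~\eqref{eq:strict}.

\section{Rational kernels: proof of part (ii)}

\textit{Embedding}---A stationary Gaussian process with rational spectral density is a linear function of a finite-dimensional stationary Ornstein--Uhlenbeck process~\cite{Doob}. Normalizing its covariance to the identity gives $\Gamma(t)=c^\T e^{At}c$ for $t\ge0$, with $A$ stable and $S=-(A+A^\T)/2\ge0$. Equation~\eqref{eq:GLE} is then realized by
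\begin{align}\label{eq:embed}
\dot p_i=-\partial_iV-c^\T z_i\ ,\qquad\md z_i=Az_i\,\md t+c\,\md x_i+\sqrt{2S}\,\md B_i\ ,
\end{align}
with independent Brownian motions $B_i$ and standard Gaussian vectors $z_i(0)$. For a protocol of duration $\Delta t$, It\^o's formula gives
\begin{align}\label{eq:ito}
\langle W\rangle=\Delta\left\langle\frac{p^2}{2m}+V+\frac{|z|^2}2\right\rangle+\sum_i\int_0^{\Delta t}\md t\,\langle z_i^\T Sz_i\rangle-d\,\Delta t\,{\rm tr}\,S\ .
\end{align}

Let $n$ be the smallest integer with $SA^nc\ne0$. It exists, because otherwise $|e^{At}c|$ would be constant. The noise is $\eta_i=-c^\T z_i^0$, where $z_i^0$ solves Eq.~\eqref{eq:embed} without the term $c\,\md x_i$. If $Sf=0$, then $\md(f^\T z_i^0)=-(Af)^\T z_i^0\,\md t$. Hence $\eta_i^{(j)}=-[(-A)^jc]^\T z_i^0$ for $j\le n$. The last of these has a nonzero Brownian part and is not mean-square differentiable, so $n$ is the integer in the theorem.

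The vectors $(-A)^jc$ with $j\le n$ have the same inner products as the $c^{(j)}$. We use them to define $\cG$, $\cG'$, $h$, $Y$, and $\sigma$ as in Eq.~\eqref{eq:coords}. Let $w_i=P_\perp z_i$, with $P_\perp$ the projection orthogonal to $\cG$. The energy in Eq.~\eqref{eq:ito} is then $H_\nu+|w|^2/2$.

\textit{Frozen variables}---Take any sequence of protocols with $\Delta t\to0$ and $\langle W\rangle$ bounded above. Since $V_\f$ is bounded below, the time integral in Eq.~\eqref{eq:ito} is bounded. The terms in $\md x_i$ cancel from the equations for $\Lambda=(Y,w)$:
\begin{align}
\md Y_i=-K_n^{-1}h^\T\big(Az_i\,\md t+\sqrt{2S}\,\md B_i\big)\ ,\qquad\md w_i=P_\perp\big(Az_i\,\md t+\sqrt{2S}\,\md B_i\big)\ .
\end{align}
Let $\cG_-$ be the span of $c,\dots,A^{n-1}c$, which is $\{0\}$ if $n=0$. Let $e$ be a unit vector in $\cG$ orthogonal to $\cG_-$, and write $z_i=z_i^-+a_ie+w_i$ with $z_i^-\in\cG_-$. The matrix $A$ maps $\cG_-$ into $\cG'$, on which both $h^\T$ and $P_\perp$ vanish. The drift of $\Lambda$ is thus linear in $(a,w)$ alone. Moreover, $S$ vanishes on $\cG_-$ and $Se\ne0$, so $|a_i|\le C(|S^{1/2}z_i|+|w_i|)$. It follows that
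\begin{align}
\|\Lambda(t)-\Lambda(0)\|_2\le C\int_0^t\md s\,\big(\|S^{1/2}z\|_2+\|w\|_2\big)+C\sqrt t\ ,
\end{align}
with $C$ independent of the protocol. The Cauchy--Schwarz and Gronwall inequalities give $\|\Lambda(\Delta t)-\Lambda(0)\|_2=O(\sqrt{\Delta t})$. In particular $\langle|w|^2\rangle$ changes by $o(1)$, and Eq.~\eqref{eq:ito} implies
\begin{align}\label{eq:reduce}
\liminf\langle W\rangle\ge\liminf\langle H_\f\rangle_{\Delta t}-\langle H_0\rangle_0\ .
\end{align}

\textit{Volume bound}---Add a constant to both potentials so that $H_\f\ge0$. Let $\rho(\sigma,\Lambda)=Z^{-1}e^{-H_0-|w|^2/2}$ be the initial density. For $s>0$, start the dynamics from Lebesgue measure on the bounded set $\{\rho>s\}$, and call the final measure $\mu_s$. The actual final distribution is $\int_0^\infty\md s\,\mu_s$.

For each noise realization, the flow of Eq.~\eqref{eq:embed} has constant divergence $-d\,{\rm tr}\,S$, whatever the force. So $\mu_s$ has density at most $e^{d\,\Delta t\,{\rm tr}\,S}$, which tends to $1$. Since $\mathbf 1\{\rho>s\}\le\rho/s$, the displacement of $\Lambda$ also tends to zero in mean square for this starting measure.

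Let $\Omega_s(\Lambda)$ be the volume of $\{\sigma:\rho(\sigma,\Lambda)>s\}$. For a continuous function $\psi(\Lambda)$ of compact support, integrate the inequality $H_\f\ge\psi-(\psi-H_\f)_+$ against $\mu_s$. The two facts just noted give
\begin{align}\label{eq:dual}
\liminf\int H_\f\,\md\mu_s\ge\int\md\Lambda\left[\psi\,\Omega_s-\int_0^\infty\md\Omega\,(\psi-E_\f)_+\right] .
\end{align}
By dominated convergence on the right side, this extends to bounded Borel $\psi$ of bounded support. Choose $\psi=E_f(\Omega_s,Y)$ where $\Omega_s>0$, and $\psi=0$ elsewhere. The bracket becomes $\int_0^{\Omega_s}\md\Omega\,E_\f$.

Now integrate over $s$ and use Fatou's lemma. The condition $\Omega<\Omega_s$ is equivalent to $s<Z^{-1}e^{-E_0(\Omega,Y)-|w|^2/2}$, so
\begin{align}
\liminf\langle H_\f\rangle_{\Delta t}\ge Z^{-1}\int\md\Lambda\int_0^\infty\md\Omega\,E_\f\,e^{-E_0-|w|^2/2}=W^{(n)}+\langle H_0\rangle_0\ .
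\end{align}
With Eq.~\eqref{eq:reduce} this gives $\liminf\langle W\rangle\ge W^{(n)}$. Part (i) supplies the matching upper bound.

\section{Analytic kernels: proof of part (iii)}

\textit{Second law}---The bound $\langle W\rangle\ge\Delta\cF$ is standard~\cite{Speck}. To verify it here, replace $c_t$ by its projection onto a finite-dimensional subspace of $\cH$. Equation~\eqref{eq:ode} then defines a volume-preserving flow of $(x,p,z)$, and $W$ is the change of $p^2/2m+V+|z|^2/2$. Hence $\langle e^{-W}\rangle=e^{-\Delta\cF}$, and Jensen's inequality gives the bound. As the subspace grows, the projected curve converges locally uniformly to $c$. The bound passes to the limit by the continuity noted in Sec.~\ref{sec:ops}. By part (i), it remains to show that $\limsup_nW^{(n)}\le\Delta\cF$.

\textit{The spring goes slack}---The numbers $K_n$ decrease to $\|h_\infty\|^2$, where $h_\infty$ is the component of $c_0$ orthogonal to all $c^{(j)}$ with $j\ge1$. Analyticity of $\Gamma$ gives $\|\md^jc_t/\md t^j\|=|\Gamma^{(2j)}(0)|^{1/2}\le C^{j+1}j!$ for all $t$. So $(h_\infty,c_t)$ is real analytic, and all its derivatives vanish at $t=0$. It therefore equals the constant $\|h_\infty\|^2$. But $\Gamma(t)\to0$ implies that $c_t\to0$ weakly as $t\to\infty$. Hence $K_n\to0$.

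\textit{The reservoir absorbs the entropy}---Let $\Phi$ be a Borel map of $\mathbb R^d$, invertible up to null sets, that carries $\pi_0$ to $\pi_\f$. For $d=1$ take the monotone map. In general one exists because atomless standard probability spaces are isomorphic. Put $J(x)=\pi_0(x)/\pi_\f(\Phi(x))$. Then $\Phi$ carries the measure $J\,\md x$ to $\md x$, so
\begin{align}
(x,p,u)\to\big(\Phi(x),\,p,\,J(x)^{-1/(nd)}u\big)
\end{align}
preserves volume. Initially $x$, $x-Y$, and $u$ are independent, with $\langle x-Y\rangle_0=0$ and $\langle|u|^2\rangle_0=nd$. Setting $\delta=2/(nd)$, Eq.~\eqref{eq:bathtub} gives
\begin{align}
W^{(n)}\le\langle V_\f(\Phi(x))-V_0(x)\rangle_0+\frac{K_n}2\langle|\Phi(x)-x|^2\rangle_0+\left\langle\frac{J^{-\delta}-1}{\delta}\right\rangle_0\ .
\end{align}
The middle term tends to zero, since $\pi_0$ and $\pi_\f$ have finite second moments. The last term is finite for $\delta<1$, because $J^{-\delta}\le Ce^{\delta V_0}$. By monotone convergence it decreases to $-\langle\ln J\rangle_0$ as $\delta\to0$. Since $\ln J=V_\f(\Phi(x))-V_0(x)-\Delta\cF$, the right side tends to $\Delta\cF$. This completes the proof.

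\end{document}
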